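# Variance Backups Make UCB-V Risk-Averse in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Lieck, Ngo, and Toussaint derived variance updates that allow the tree-policy UCB-V to be used with dynamic programming (DP) backups. They explained its success by a bias towards high-variance branches. We ask whether this bias survives their updates, and show that it is reversed. With Monte-Carlo backups, equally good actions share the trials in proportion to their variances. With the backed-up variance, the search almost surely locks onto one action at every node. For a large exploration constant, a tie at the root is won with probability proportional to the *inverse* variance.

We then determine the exact exponent of the failure probability in trees of any depth. It is given by a risk-sensitive Bellman equation, and making the optimal action riskier can only lower it.

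As a consequence, two actions with gap $\Delta$ can already cause polynomial regret and require $\exp(\Delta^{-1+o(1)})$ trials. Multiplying the backed-up variance by the visit count restores the preference for high variance.

## Introduction

Monte-Carlo tree search (MCTS) combines a tree-policy, which selects actions, with a backup method, which maintains the statistics that the tree-policy reads. UCB-V (Audibert, Munos, and Szepesvári 2009) reads a mean and a variance. Monte-Carlo (MC) backups supply both, whereas standard DP backups (Keller and Helmert 2013) supply only the mean.

Lieck, Ngo, and Toussaint (2017), henceforth LNT, derived the missing variance updates. They report that UCB-V outperforms UCB1 with either kind of backup, and in both cases they point to its preference for high-variance branches. They do not analyze the combination of UCB-V with the new updates.

The two backups deliver different quantities. MC backups estimate the variance of a single return. The DP updates give the variance of the estimated *expected* return, which shrinks with the number of visits. UCB-V then divides by that number once more. The resulting bonus is eventually smaller than the noise in the estimates, so the noise decides where the search goes.

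Our first contribution is to describe where it goes. At every node one optimal action takes almost all trials, and we obtain the limiting distribution of this action at the root. Our second contribution is the exact exponent at which the failure probability decays. Both results show a preference for *low* variance.

We study the combination as LNT describe it, with the backed-up variance in place of the variance of the return. Their text mentions no rescaling, and we do not know whether their implementation applied one. We therefore also determine the allocation of the rescaled rule.

After reviewing the setting and earlier work, we state the results and apply them to three examples. The longer proofs are in the appendices.

## Background & Related Work

### Monte-Carlo Tree Search

We consider a finite tree of depth $D$ with three kinds of nodes.

- A *decision node* has between 2 and $K$ children, called *actions*. The root is a decision node.
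- A *chance node* moves to its child $w$ with probability $p_w>0$.
- A *leaf* pays a fixed reward in $[0,1]$. Random rewards with finitely many values are represented by chance nodes.

A policy selects one child at each decision node. We write $V_v$ for the optimal expected return from $v$. An action $w$ at $v$ has gap $\Delta_w=V_v-V_w$ and is optimal if its gap is zero. An optimal policy selects only optimal actions. Let $q>0$ be the smallest product of transition probabilities along a path.

Each trial runs from the root to a leaf, after which all nodes on its path are updated. Node $v$ has been visited $n_v$ times.

**Tree-policy.** At a decision node $v$, UCB-V selects a child maximizing the index

$$B_w=\widehat V_w+\sqrt{\frac{2\zeta\,U_w\log n_v}{n_w}}+C\,\frac{\log n_v}{n_w}. \tag{1}$$

The last two terms form the *bonus*. Untried children have infinite index, and ties are broken in a fixed order. The parameters are $\zeta,C>0$. In the notation of LNT, $C=3cb\zeta$, and their experiments correspond to $\zeta=1.2$ and $C=3.6$.

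**Backups.** With DP backups, a leaf has $\widehat V$ equal to its reward and $\widetilde V=0$. A decision node copies $(\widehat V,\widetilde V)$ from its visited child with the largest $\widehat V$. A chance node uses $\widehat p_w=n_w/n_v$ and sets

$$\widehat V_v=\sum_w\widehat p_w\widehat V_w,\qquad
\widetilde V_v=\sum_w\Big(\widehat p_w^{\,2}+\frac{\widehat p_w(1-\widehat p_w)}{n_v+1}\Big)\widetilde V_w+\sum_w\frac{\widehat p_w(\widehat V_w-\widehat V_v)^2}{n_v+1}. \tag{2}$$

These are Eqs. (15) and (16) of LNT for the greedy backup policy, with the transition counts as Dirichlet parameters. The coefficient of $\widetilde V_w$ is at most $\widehat p_w$. Hence

$$\widetilde V_v\le D/\nu \tag{3}$$

if all nodes that enter the backup have at least $\nu$ visits.

We compare three rules.

- The **MC rule** takes $\widehat V_w$ and $U_w$ to be the empirical mean and variance of the returns through $w$.
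- The **DP rule** uses DP backups and $U_w=\widetilde V_w$.
- The **rescaled rule** uses DP backups and $U_w=n_w\widetilde V_w$.

Tesauro, Rajan, and Segal (2010) use a backed-up standard deviation on the scale of the rescaled rule. Yue et al. (2026) construct consistent estimators for the variance of backed-up values, and Weichart (2025) combines MC variances with action priors. The convergence argument of LNT follows Kocsis and Szepesvári (2006), in whose proof Shah, Xie, and Xu (2022) identified a gap. We do not use that argument. The lower bounds of Coquelin and Munos (2007) and Orseau and Munos (2024) come from depth in deterministic trees. The effects studied here come from noise and already occur with a single decision.

### Bandits and Reinforcement Learning

UCB1 divides its plays evenly between tied arms (Kalvit and Zeevi 2021). Y. Fan et al. (2024) determine the allocation of a two-armed variance-aware rule, and Proposition 1 below carries their balancing of indices over to trees.

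The closest bandit relative of the DP rule is the Gaussian index of Liu et al. (2020), whose bonus is inversely proportional to the number of plays. They prove logarithmic regret when its coefficient is a sufficiently large, gap-dependent multiple of $\log n$.

That learning from one's own samples can produce risk aversion is known as the hot stove effect (Denrell and March 2001). Haupt and Narayanan (2024) prove such an effect for $\varepsilon$-greedy. L. Fan and Glynn (2021) derive polynomial regret tails for bandits by a change of measure, a method we use for the lower bound in Theorem 3. To our knowledge, the lock-in theorem for trees, the inverse-variance law, and the Bellman equation for the exponent are new.

## UCB-V with Variance Backups

We assume that no action makes the outcome certain. For win/loss rewards, this is exactly the following condition.

**Assumption 1.** *After every action, and under every policy, the probability of a zero return lies strictly between 0 and 1.*

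The assumption applies to all results except Lemma 1.

### Allocation of Trials

We first confirm the preference for high variance under the MC and rescaled rules. Set $\tau_v=0$ at leaves and

$$\tau_v=\sum_w p_w\big(\tau_w+(V_w-V_v)^2\big)$$

at chance nodes. At decision nodes, with sums over the optimal children, set $\tau_v=\sum\tau_w^2/\sum\tau_w$ for the MC rule and $\tau_v=\sum\tau_w$ for the rescaled rule. Assumption 1 gives $\tau_w>0$ for every action. If there are no ties below $w$, then $\tau_w$ is the variance $\sigma_w^2$ of the return under optimal play.

**Proposition 1.** *Under the MC rule and the rescaled rule, the share $n_w/n_v$ of an optimal action $w$ converges almost surely to $\tau_w/\sum_u\tau_u$, where $u$ runs over the optimal actions at $v$.*

*Proof.* Every node is visited infinitely often. Indeed, an abandoned action would have an index of order $\log n_v$, while an action selected infinitely often has index $o(\log n_v)$.

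We show by induction from the leaves that $\widehat V_v-V_v=o(\sqrt{\log n/n})$ and $U_v\to\tau_v$, where $n=n_v$. At a chance node this follows from the law of the iterated logarithm for the transition counts, together with (2) or the law of total variance.

At a decision node, a suboptimal action is selected only when its bonus is at least $\Delta_w-o(1)$. It therefore receives $O(\log n)$ trials. An optimal action satisfies

$$B_w-V_v=(1+o(1))\sqrt{2\zeta\tau_w\log n/n_w}+C\log n/n_w .$$

Comparing indices at the last selection of the most visited action gives $n_w=\Theta(n)$ for all optimal $w$. Comparing them at the last selection of each optimal $w$ then gives $n_w/\tau_w\le(1+o(1))\,n_u/\tau_u$ for all optimal $u$. This proves the shares and the bound on $\widehat V_v-V_v$.

Under the MC rule, $U_v$ tends to the share-weighted mean of the $\tau_w$. Under the rescaled rule, $U_v=nU_w/n_w\to\sum_u\tau_u$, whichever optimal $w$ is greedy. □

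From now on we consider the DP rule. It is consistent.

**Lemma 1.** *Almost surely, every node is visited infinitely often, $\widehat V_v\to V_v$, and $\widetilde V_v\to0$. A suboptimal action $w$ at $v$ satisfies $n_w/\log n_v\to C/\Delta_w$.*

*Proof.* The first claim follows as above. The next two follow from the law of large numbers and (3). Thus, with $n=n_v$,

$$B_w=V_w+o(1)+(C+o(1))\log n/n_w .$$

Some index is always at least $V_v-o(1)$, which gives the upper bound on $n_w$. The most visited action was last selected at a time $t\ge n/K-1$, with index at most $V_v+o(1)$. Comparing indices at that time gives the lower bound. □

Among optimal actions, however, the trials are no longer shared.

**Theorem 1.** *Almost surely, every decision node $v$ locks onto one optimal action $w$, meaning that $n_w/n_v\to1$. Each other optimal action at $v$ receives $(\log n_v)^{2+o(1)}$ trials.*

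*Proof.* In Appendix II. □

The search thus converges to a single deterministic policy, which depends on the run. The next theorem identifies the winning action at the root. The limit $C\to\infty$ is equivalent to keeping $C$ fixed and scaling all rewards towards zero.

**Theorem 2.** *Let $1,\dots,J$ be the optimal root actions, and suppose that optimal play meets no further ties below them. For fixed $\zeta$,*

$$\lim_{C\to\infty}P(\text{the root locks onto }k)=\frac{1/\sigma_k^2}{\sum_{j=1}^J1/\sigma_j^2}.$$

*Proof.* In Appendix II. □

The losing actions are sampled so rarely that a small advantage goes unnoticed for a very long time. We say that the search *fails* after $n$ trials if some suboptimal root action has the most visits.

**Corollary 1.** *Fix $C$, $\zeta$, and $\epsilon\in(0,1)$. Let root action 1 be tied for optimal, and let $\rho$ be the probability that the root locks onto another action. Change the transition probabilities below action 1 by $O(\Delta)$ so that it leads by $\Delta$. As $\Delta\to0$, the failure probability after $n=\lceil\exp(\Delta^{-1+\epsilon})\rceil$ trials is at least $\rho-o(1)$.*

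*Proof.* Put $m=\lceil\Delta^{-2+\epsilon}\rceil$. In the original tree, Theorem 1 gives $P(n_1\le m)\ge\rho-o(1)$. This event involves only the first $m$ outcomes of each chance node below action 1. The perturbation changes their joint law by $O(m\Delta^2)=o(1)$ in Kullback–Leibler divergence. By Pinsker's inequality, the bound also holds in the perturbed tree. There $n_1\le m<n/K$ implies failure. □

### Failure Probability and Regret

Now let action 1 be the only optimal root action, and let $\mu$ be the value of the second best. For the return $R$ from $v$, define $F_v(\theta)=\max_\pi\mathbb E^\pi[e^{-\theta R}]$. It satisfies the Bellman equation

$$F_v(\theta)=\begin{cases}e^{-\theta r}&\text{at a leaf with reward }r,\\ \sum_wp_wF_w(\theta)&\text{at a chance node},\\ \max_wF_w(\theta)&\text{at a decision node}.\end{cases}$$

Let

$$\theta^*=\max\{\theta\ge0:\ e^{\theta\mu}F_1(\theta)\le1\}, \tag{4}$$

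which is finite by Assumption 1.

**Theorem 3.** *After $n$ trials,*

$$P(\text{failure})=n^{-C\theta^*+o(1)}\qquad\text{and}\qquad \mathbb E[n-n_1]=n^{\max(0,\,1-C\theta^*)+o(1)} .$$

*The lower bound on the failure probability also holds if the action with the largest $\widehat V$ is recommended.*

*Proof.* In Appendix III. □

The quantity $-\theta^{-1}\log F_1(\theta)$ is the certainty equivalent of action 1, followed by the worst policy, for an agent with exponential utility and risk aversion $\theta$. A positive $\theta^*$ is the risk aversion at which this quantity falls to $\mu$. If there are no decisions below action 1, it is the Cramér–Lundberg coefficient of ruin theory.

Three consequences can be read off from (4).

1. Replacing a reward below action 1 by a lottery with the same mean can only increase $F_1$, and so can only lower the exponent.
2. The other root actions matter only through $\mu$. Their variances play no role.
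3. Convergence is polynomial if and only if *every* policy starting with action 1 has expected return above $\mu$. Sufficiency follows by differentiating at $\theta=0$, and necessity from the strict form of Jensen's inequality.

## Examples

**Risky and safe.** One action pays 1 with probability $1/2$. Another pays $0.51$ with probability $50/51$. Both otherwise pay zero. Their means are equal, and their variances are $0.25$ and $0.005$. The MC and rescaled rules give the risky action a share of $50/51$. The DP rule locks onto it with a probability that tends to $1/51$ as $C\to\infty$.

**Two coins.** Two actions win with probabilities $1/2+\Delta$ and $1/2$. Solving (4) gives

$$\theta^*=2\log\frac{1+2\Delta}{1-2\Delta}.$$

For $C=3.6$ and $\Delta=0.01$, the failure exponent is about $0.29$ and the regret exponent is about $0.71$. With the same parameters the MC rule has logarithmic regret (Audibert, Munos, and Szepesvári 2009). At $\Delta=0$, one of the two coins is abandoned with probability at least $1/2$. If that coin receives the advantage, Corollary 1 gives a failure probability of at least $1/2-o(1)$ after $\exp(\Delta^{-1+\epsilon})$ trials.

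**Stochastic1D.** Consider the first environment of LNT with their parameters and uniformly random slips. We unfold it into a tree and record in the terminal state whether the reward is paid. Assumption 1 then holds. The second-best root action has value $0.395$, while the best root action followed by the worst policy yields $0.13$. Hence $\theta^*=0$, and the failure probability of the DP rule decays more slowly than every power of $n$.

## Conclusion

Whether UCB-V seeks or avoids variance depends on which variance it is given. With the variance of the return, it spreads its trials over all optimal actions and favors the risky ones. With the backed-up variance of the expected return, it commits to one action and favors the safe ones, and its failure exponent is set by a risk-sensitive Bellman equation. An implementation that wants the former behavior should multiply the backed-up variance by the visit count. Our results are asymptotic and concern trees without merged states. The distribution of the winning action remains open for fixed $C$ and for nested ties.

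## Appendix I: Random-Walk Approximation

Give every chance node its own i.i.d. sequence of successors, called its *stack*, and let its $j$-th visit use the $j$-th entry.

For a node $w$ and an optimal policy $\pi$, run $\pi$ from $w$ repeatedly on these stacks. Let $S_w(m)$ be the sum of the first $m$ returns minus $mV_w$. This is a centered random walk with steps in $[-1,1]$. If $w$ is an action, its steps have positive variance.

There are finitely many pairs $(w,\pi)$. Almost sure statements therefore hold for all of them at once, even if $\pi$ is chosen after seeing the run. In the next two lemmas, constants and thresholds may depend on the stacks but not on $C$.

**Lemma 2.** *Almost surely:*

*(a) $|S_w(m)-S_w(j)|=O(\sqrt{(m-j)\log m})$ for $0\le j<m$ and $m\ge2$.*

*(b) If $w$ is an action and $\epsilon>0$ is small, then for all large $M$ there is a $j\in[M^{1-\epsilon},M]$ with $S_w(j)\le-M^{1/2-\epsilon}$.*

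*Proof.* Part (a) follows from Hoeffding's inequality and the Borel–Cantelli lemma.

Part (b) is a weak form of a theorem of Hirsch (1965). For $1\le x\le\sqrt M$, stop the walk when it leaves $(-x,\sqrt M)$. By optional stopping, it leaves at the top with probability $O(x/\sqrt M)$, and the expected exit time is $O(x\sqrt M)$. Markov's inequality then gives

$$P\Big(\min_{j\le M}S_w(j)>-x\Big)=O(x/\sqrt M).$$

Take $x=M^{1/2-\epsilon/4}$ and apply Borel–Cantelli along powers of two. For all large $M$, some $j\le M$ then has $S_w(j)\le-M^{1/2-\epsilon/3}$. By (a), $j\ge M^{1-\epsilon}$. □

Let $\widehat V^\pi$ and $\widetilde V^\pi$ be the backups obtained when decision nodes copy from the child selected by $\pi$. By induction, $\widehat V\ge\widehat V^\pi$.

**Lemma 3.** *Almost surely, the following holds for all large $m$. If $w$ has $m$ visits, of which at most $d$ leave $\pi$, where $1\le d\le m^{0.9}$, then*

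$$m(\widehat V_w^\pi-V_w)=S_w(m)+O(\sqrt{d\log m}),\qquad \widetilde V_w^\pi=O(1/m).$$

*Proof.* At a chance node, the count of a child is a 1-Lipschitz function of the count of its parent. So each node reachable under $\pi$ has a count within $d$ of its count after $m$ runs of $\pi$. All these counts are therefore $\Theta(m)$, and (3) gives the second claim.

For the first claim, we show upwards along $\pi$ that

$$n_u(\widehat V_u^\pi-V_u)=S_u(n_u)+O(\sqrt{d\log m}).$$

At a leaf there is no error. At a chance node $u$ with children $z$,

$$n_u(\widehat V_u^\pi-V_u)=\sum_z\big[n_z(\widehat V_z^\pi-V_z)+n_z(V_z-V_u)\big],\qquad S_u(n_u)=\sum_z\big[S_z(n_z)+n_z(V_z-V_u)\big],$$

so the errors add. At a decision node with $z=\pi(u)$, we have $S_u=S_z$ and $0\le n_u-n_z\le d$. By Lemma 2(a), replacing $n_z$ by $n_u$ changes the left side by $O(d\sqrt{\log m/m})$ and the right side by $O(\sqrt{d\log m})$. □

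## Appendix II: Proofs for Theorems 1 and 2

*Proof.* (Theorem 1) We use induction on the height. Fix a decision node $v$ and measure time by $n=n_v$. Below each optimal child $k$, the locked actions form an optimal policy $\pi$. Only $m^{o(1)}$ of the first $m$ trials through $k$ leave it.

Call a count $m$ of $k$ *exceptional* if, after $m$ trials through $k$, the tree-policy would deviate from $\pi$ at some node reachable under $\pi$. The next trial through $k$ then leaves $\pi$ with conditional probability at least $q$. Lévy's conditional Borel–Cantelli lemma, applied to each fixed $\pi$, shows that only $m^{o(1)}$ counts up to $m$ are exceptional.

At a large non-exceptional count, consider a decision node $u$ reachable under $\pi$. The child $\pi(u)$ has the largest index. Its bonus is $O(\sqrt{\log m/m})$, while the bonuses of its siblings are at least $m^{-o(1)}$. So it is also greedy, and the backups at $k$ equal the backups along $\pi$.

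Put $b_k=B_k-V_v$. Define $b_k'$ in the same way, using $\widehat V_k^\pi$ and $\min(\widetilde V_k,\widetilde V_k^\pi)$ in (1). Then $b_k'\le b_k$, with equality at large non-exceptional counts. By Lemma 3, with $m=n_k$,

$$m\,b_k'=S_k(m)+O(m^{o(1)})+(C+o(1))\log n. \tag{5}$$

The most visited child is eventually optimal, so Lemma 2(a) gives

$$\max_kb_k\ge-n^{-1/2+o(1)}. \tag{6}$$

The steps of $S_k$ are bounded and exceptional counts are rare. For all large $M$, Lemma 2(b) therefore provides a non-exceptional count $j$ with

$$\tfrac12M^{1-\epsilon}\le j\le M,\qquad S_k(j)\le-\tfrac12M^{1/2-\epsilon}. \tag{7}$$

*Step 1: either $n_k=n^{1-o(1)}$ or $n_k=n^{o(1)}$.* Suppose that $n_k\le n^a$ infinitely often for some $a\in(0,1)$. Fix $\delta\in(0,a)$ and $\eta\in(0,1/2)$ with $a(1+\eta)<1$. We claim that for all large $n$ and all $x\in[\delta,a]$,

$$n_k(n)\le n^x\quad\Longrightarrow\quad n_k(n^2)\le M:=n^{x(1+\eta)} .$$

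Choose $\epsilon$ so small that $(1+\eta)(1-\epsilon)>1$ and $a(1+\eta)(1/2+\epsilon)<1/2$. The count $j$ in (7) then exceeds $n^x$. At that count, and at any time up to $n^2$, Eq. (5) gives $b_k\le-\frac13M^{-1/2-\epsilon}$. This is below (6) at all times from $n$ on. So $k$ cannot pass count $j$ before time $n^2$, which proves the claim.

Apply the claim at times $n,n^2,n^4,\dots$. Each application replaces $x$ by $\max(\delta,3x/4)$. Eventually $n_k\le n^{3\delta/2}$ at all times, and $\delta$ was arbitrary.

*Step 2: only one child has $n_k=n^{1-o(1)}$.* Suppose that children 1 and 2 both do, and put $\psi=\min(b_1',b_2')$. Each trial falls into one of two cases.

- Some child attaining this minimum is not selected. Its $b'$ changes only through $\log n$, so $\psi$ rises by at most $O(1/(n\,n_k))=n^{-2+o(1)}$.
- The child $k$ with the strictly smaller $b'$ is selected. Then $b_k>b_k'$, so its count is exceptional. This happens only $n^{o(1)}$ times up to time $n$. By (5), it raises $\psi$ by at most $n^{-1+o(1)}$.

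Summing over dyadic blocks of time gives

$$\sup_{N\ge n}\psi(N)\le\psi(n)+n^{-1+o(1)} .$$

By the law of the iterated logarithm, $S_1(m)\le-\sqrt m$ infinitely often. So $\psi(n)\le-\frac12n^{-1/2}$ infinitely often, and hence $\limsup\psi<0$. But (5) gives $\psi\to0$, a contradiction. Exactly one child therefore has $n_k/n\to1$.

*Step 3: the other optimal children.* Let $k$ be one of them, and apply (7) with $M=n_k(n)-1$. Child $k$ was selected at count $j$ at some time $t\le n$, and $j=t^{o(1)}$. By (6), $j\,b_k\ge-1$ at that time. Eq. (5) now gives $M^{1/2-\epsilon}=O(\log n)$, which is the upper bound.

For the lower bound, the winner is selected at a non-exceptional count at some time $t\in[n/2,n]$. At that time $b_k'\le t^{-1/2+o(1)}$, and so $n_kb_k'\le1$. Eq. (5) and Lemma 2(a) give $\log t\le n_k^{1/2+o(1)}$. □

*Proof.* (Theorem 2) We use the same stacks for all $C$. The estimates below hold almost surely for all large $C$, with constants independent of $C$.

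*Uniform estimates.* Consider a decision node with $n\ge4K$ visits. Its most visited child was last selected at a time $t\ge2$, with count at least $n/(2K)$. By (3), its index was then at most $2+4CK\log t/n$. Every child $w$ had index at least $C\log t/n_w$. Hence $n_w=\Omega(\min(C,n))$.

Once a root action has $m\ge C/2$ visits, all nodes below it therefore have $\Omega(C)$ visits. Their estimates are then within $C^{-1/3}$ of the true values. Below an optimal root action $k$, the greedy policy is thus the optimal one. A suboptimal child is selected only while its bonus exceeds half its gap, so $O(C\log m)$ trials leave that policy.

As before, let $b_k$ be the index of $k$ minus the root value. For $m\le C^{1.2}$ we have $b_k>0$: the bonus exceeds 1 if $m\le C/2$, and it exceeds $C^{-0.2}$ otherwise. For $m>C^{1.2}$, Lemma 3 gives

$$m\,b_k=S_k(m)+O(m^{0.45})+(C+O(1))\log n. \tag{8}$$

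Since $b_k\ge-C^{-1/3}$ throughout, the suboptimal root actions receive $O(C\log n)$ trials.

*The limit.* Put $\Lambda=2C\log C$ and $Z_k(t)=S_k(t\Lambda^2)/\Lambda$, interpolated linearly. For $m=t\Lambda^2>C^{1.2}$, Eq. (8) reads

$$t\Lambda\,b_k=Z_k(t)+o(1)(1+t)+(1+o(1))\frac{\log n}{2\log C}. \tag{9}$$

By Donsker's theorem, $(Z_k)$ converges in law to $(\sigma_kW_k)$ for independent Brownian motions $W_k$. Kolmogorov's inequality on dyadic blocks extends this convergence to the norm $\sup_t|f(t)|/(1+t)$. Define

$$\xi_k=\sup_{t>0}\frac{-\sigma_kW_k(t)-1}{t}.$$

The formula for the crossing of a line gives $P(\xi_k>x)=e^{-2x/\sigma_k^2}$. So $\xi_k$ is the smallest of these variables with probability $\sigma_k^{-2}/\sum_j\sigma_j^{-2}$.

Fix $k$. Let $G_\delta$ be the open set of paths $(f_1,\dots,f_J)$ for which there are $x\in(0,1/\delta)$ and times $\delta<t_j<t_j'<1/\delta$ such that, for all $j\ne k$,

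$$\inf_t\frac{f_k(t)+1+xt}{1+t}>\delta,\qquad f_j(t_j)+1+xt_j<-\delta,\qquad f_j(t_j')<-4 .$$

If $\xi_k$ is the smallest, choose $x$ between it and the next smallest. The Brownian paths then almost surely lie in $G_\delta$ for all small $\delta$.

With probability tending to one, we also have $|Z_k(t)|\le1/2$ for $t\le1/\log C$, and $|Z_k(t)|\le\delta t/4$ for $t\ge\frac12\log C$. We show that these bounds and $Z\in G_\delta$ force the root to lock onto $k$ when $C$ is large. The portmanteau theorem and $\delta\to0$ then give the claimed probability as a lower bound. These bounds sum to one over $k$, so the theorem follows. Rounding counts to integers affects only the error terms.

*Up to time $N_0=\Lambda^2\log C$.* We have $b_k>-x/\Lambda$ throughout. For $m\le C^{1.2}$ this was shown above. For larger $m$ with $t\le1/\log C$, the last term of (9) is at least $0.6-o(1)$, so $b_k>0$. For larger $t$ that term is at least $1-o(1)$, and the first condition of $G_\delta$ applies.

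Before time $N_0$, the last term of (9) is at most $1+o(1)$. So action $j$ has $b_j<-x/\Lambda$ at count $t_j\Lambda^2$ and cannot pass that count. It follows that $n_k(N_0)\ge N_0/2$.

*From $N_0$ to $C^5$.* Now $b_k\ge-\delta/(2\Lambda)$, and the last term of (9) is at most $2.5+o(1)$. At count $t_j'\Lambda^2$, action $j$ has $b_j\le-\delta/\Lambda$. Hence $n_j\le\Lambda^2/\delta\le\sqrt n$ at time $n=C^5$.

*After $C^5$.* Suppose that $n\ge C^5$ and $n_j(n)\le\sqrt n$. Lemma 2(b), with $M=n^{0.8}$ and $\epsilon=0.01$, gives a count in $(\sqrt n,n^{0.8}]$ at which $S_j\le-n^{0.39}$. At that count, (8) gives $b_j\le-\frac12n^{-0.41}$ up to time $n^2$. Meanwhile the most visited action has $b\ge-n^{-0.45}$. Thus $n_j(n^2)\le n^{0.8}\le\sqrt{n^2}$. Iterating shows that the root does not lock onto $j$. By Theorem 1, it locks onto $k$. □

## Appendix III: Proof for Theorem 3

*Proof.* *Upper bounds.* These are trivial if $\theta^*=0$, so let $0<\theta<\theta^*$. For each policy, $\mathbb E^\pi[e^{\theta(\mu-R)}]$ is strictly convex in $\theta$. It equals 1 at zero and is at most 1 at $\theta^*$. Since there are finitely many policies, some $\epsilon>0$ satisfies $e^{\theta(\mu+\epsilon)}F_1(\theta)\le1$.

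Let $R_1,R_2,\dots$ be the returns through action 1. Given the past, each trial follows a fixed policy. So $\exp\big(\theta\sum_{i\le m}(\mu+\epsilon-R_i)\big)$ is a supermartingale. For $x>1$, Ville's inequality shows that with probability at least $1-x^{-C\theta}$,

$$\sum_{i\le m}(\mu+\epsilon-R_i)<C\log x\quad\text{for all }m .$$

By induction on the tree, $\widehat V_1$ is at least the average of the $R_i$. On this event, $B_1>\mu+\epsilon$ at all times from $x$ on.

We next bound the number of trials that select a root action $k$ with $B_k>V_k+\epsilon$. Put $\ell=\log^2n$. By Hoeffding's inequality, with probability $1-n^{-\omega(1)}$ every chance node satisfies $\|\widehat p-p\|_1\le\epsilon/(2D)$ whenever its count is at least $\ell$. By (3), up to time $n$ every action with count at least $\ell$ has bonus $o(1)$.

Call a trial *settled* if all nodes reachable under its policy have count at least $\ell$. At each decision node, $\widehat V_v$ is at most the index of the selected child. On the event above, induction along the policy therefore gives $B_k\le V_k+\epsilon$ for the root action $k$ of a settled trial.

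An unsettled trial visits a node with count below $\ell$ with conditional probability at least $q$. There can be only $O(\ell)$ such visits. By a Chernoff bound, at most $\log^3n$ trials are unsettled, except with probability $n^{-\omega(1)}$. Altogether, for integers $x\ge2$,

$$P\big(n-n_1>x+\log^3n\big)\le x^{-C\theta}+n^{-\omega(1)} .$$

Failure implies $n-n_1\ge n/2$. Taking $x=\lfloor n/3\rfloor$ bounds the failure probability, and summing over $x\le n$ bounds the expectation. Finally let $\theta\uparrow\theta^*$.

*Lower bounds.* Let $\theta>\theta^*$. Some policy $\pi$ below action 1 has

$$g(\theta):=\log\mathbb E^\pi[e^{\theta(\mu-R)}]>0 .$$

We define an alternative environment $P'$ by two changes below action 1.

First, we tilt the transitions reachable under $\pi$ so that the probability of a leaf with reward $r$ is multiplied by $e^{\theta(\mu-r)-g(\theta)}$. The mean return of $\pi$ becomes $\mu'=\mu-g'(\theta)$. Since $g$ is convex and $g(0)=0<g(\theta)$, we have $\mu'<\mu$.

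Second, we make every deviation from $\pi$ return zero. Call a node *doomed* if every policy from it returns zero with positive probability. All actions are doomed by Assumption 1. A doomed chance node has a doomed child, since otherwise policies for its children could be combined to avoid zero. In the subtree of each deviating action, let every doomed chance node move to a doomed child with certainty.

Under $P'$, deviating actions have value zero and the actions of $\pi$ have positive value. So action 1 has value $\mu'$ and is suboptimal at the root. By Lemma 1, $P'$-almost surely

$$n_1=\Big(\frac{C}{\mu-\mu'}+o(1)\Big)\log n .$$

Only $o(n_1)$ of these trials leave $\pi$, and their average return tends to $\mu'$. Eventually, action 1 has neither the most visits nor the largest estimate.

The likelihood ratio $P/P'$ of a trial is at least $e^{-\theta(\mu-R)}$ if it follows $\pi$, and at least $q$ if it deviates. It equals 1 for trials through other root actions. The logarithm of the total ratio is therefore at least

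$$-\theta(\mu-\mu')\,n_1-o(n_1)=-(C\theta+o(1))\log n .$$

Hence, with $P$-probability at least $n^{-C\theta-o(1)}$, action 1 has $O(\log n)$ visits and both recommendation rules fail. Letting $\theta\downarrow\theta^*$ proves the lower bound on the failure probability. Together with $n-n_1\ge1$, it also proves the lower bound on the expectation. □
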